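# The worst-case capacity of time-delay recurrent neural networks for storing spatio-temporal sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a bipolar spatio-temporal sequence can be if a time-delay recurrent neural network must store it whatever its patterns are. Let the network have order $p$ and $l$-step feedback, and let the sequence have order at most $k\le l$. We prove that the shortest unstorable sequence has $\Theta(2^p(l-k+1+l/p))$ patterns after the $l$ initial ones when $p\ge2$, and $\Theta(\sqrt l)$ when $p=1$, with absolute constants. The storage guarantees hold for any number of neurons, and the matching examples exist when there are sufficiently many. We also show that the least network order sufficient for all simple sequences on $n$ neurons is $\max\{1,n-\log_2 l\}+O(1)$. For families of cycles with distinct windows, the least unstorable total period is $(1+o(1))2^{p+1}l/p$ as $p\to\infty$ and $l/p\to\infty$. The main tool is a sharp bound on the affine rank of subsets of the Boolean cube.

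*Keywords:* Time-delay recurrent neural network; Higher order perceptron; Worst-case capacity; Match law; Intersecting family

## 1. Introduction

A recurrent neural network stores a sequence by computing each pattern from the preceding ones. Delayed feedback and higher order connections are two classical ways to make more sequences storable [6,12]. Their benefit is usually measured on random sequences, as in the studies of delay elements [12], of a perceptron moving along a bit sequence [17], and of polynomial interactions [3]. Other work designs special networks with very long cycles [7,13]. Neither kind of result guarantees that a prescribed sequence can be stored.

Ma [10] considered such guarantees for the time-delay recurrent neural network (TDRNN). His match law requires the order $k$ of the sequence to be at most the number $l$ of feedback steps, and he proved that this suffices for a network of full order. At the other extreme, he showed that a first-order network with one-step feedback can always make three prescribed transitions of a simple sequence, but may fail on four. He concluded that its worst-case capacity is trivial and turned to random sequences.

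Little seems to be known between these extremes. The Frankl–Pach bound for null designs [4] implies that a $p$th order perceptron can learn any labelling of fewer than $2^{p+1}$ distinct inputs. For arbitrary inputs this cannot be improved, however large their dimension. We know of no earlier worst-case guarantee for sequences in which the number of recalled patterns grows with the delay.

In this paper we show that it does grow, and we determine it within an absolute constant factor for all $p$ and all $k\le l$. For $p\ge2$, the bound $2^{p+1}$ improves by a factor of order $l-k+1+l/p$, and no further. The gain arises because each output becomes part of the next $l$ inputs.

Section 2 defines the worst-case capacity and states the main theorem. Section 3 treats higher order networks, and Section 4 treats first-order networks. Section 5 applies the results to the network order needed on $n$ neurons and to the storage of cycles. Section 6 concludes.

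## 2. The TDRNN and a quantitative match law

Let $\mathscr S=P_1P_2\cdots P_m$, where $P_t\in\{-1,1\}^n$ and $m>l$. For $h<t\le m$, the *$h$-window* at time $t$ is
$$V_t^h=(P_{t-1},\ldots,P_{t-h})\in\{-1,1\}^{nh}.$$
As in [10], the *order* of $\mathscr S$ is the least $k\ge1$ for which the $k$-windows are pairwise distinct. The windows of any greater length are then distinct too. A sequence of order one is *simple*.

A $p$th order TDRNN of $l$-step feedback is given by real polynomials $H_1,\ldots,H_n$ of degree at most $p$ in $nl$ variables. It stores $\mathscr S$ if
$$\operatorname{Sgn}H_i(V_t^l)=P_{t,i}\qquad(1\le i\le n,\ l<t\le m),$$
where $\operatorname{Sgn}0=1$. If such a network exists, we call $\mathscr S$ *$(p,l)$-storable*. The perceptron algorithm [15], applied to the monomials, then finds one. The first $l$ patterns are supplied to the network, so we count only the *recall length* $T=m-l$.

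**Definition 1.** For $p\ge1$ and $1\le k\le l$, the *worst-case capacity* $C(p,l,k)$ is the least recall length of a sequence of order at most $k$, on any number of neurons, that is not $(p,l)$-storable.

Thus every sequence of order at most $k$ with $T<C(p,l,k)$ is storable. An unstorable sequence remains unstorable when constant neurons are added, so this threshold is attained for all sufficiently large $n$. Theorem 5 of [10] says that $C(1,1,1)=4$. Our main result is the following.

**Theorem 1.** *Let $1\le k\le l$.*

(i) *For every $p\ge2$,*
$$\frac1{12}\,2^p\Big(l-k+1+\frac lp\Big)\le C(p,l,k)\le14\cdot2^p\Big(l-k+1+\frac lp\Big).$$

(ii) *For $p=1$,*
$$\sqrt{2l}<C(1,l,k)\le2\sqrt l+6.$$

The two parts are proved in Sections 3 and 4. Both use two standard facts.

A nonzero real function $y$ on a cube $\{-1,1\}^d$ is *$p$-null* if $\sum_vy(v)f(v)=0$ for every polynomial $f$ of degree at most $p$. Likewise, weights $(y_t)_{l<t\le m}$, not all zero, are *$p$-null* if
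$$\sum_ty_tf(V_t^l)=0\quad\text{whenever }\deg f\le p.\tag{1}$$
If the order of $\mathscr S$ is at most $k\le l$, we may identify times with their $k$-windows, and such weights become a $p$-null function on a cube. Multiplying $p$-null weights by a polynomial of degree at most $c\le p$ in $V_t^l$ gives either zero or $(p-c)$-null weights.

The first fact is the usual duality for polynomial threshold functions (see [1]).

**Lemma 1.** *A sequence is not $(p,l)$-storable if and only if there are a neuron $i$, with outputs $x_t=P_{t,i}$, and $p$-null weights $y_t$ such that*
$$y_tx_t=|y_t|\qquad(l<t\le m).\tag{2}$$

**Proof.** There are finitely many windows, so adding a small positive constant to $H_i$ makes all its inequalities strict. Neuron $i$ can therefore be realized exactly when the system $x_tH(V_t^l)>0$ is solvable in the coefficients of $H$. By Gordan's alternative, it is unsolvable exactly when there are $\mu_t\ge0$, not all zero, for which $y_t=\mu_tx_t$ satisfies (1). □

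We call such a pair $(x,y)$ an *obstruction* and write $A=\{t:y_t\ne0\}$. The second fact is a form of the bound in [4].

**Lemma 2.** *Let $p\ge0$. A $p$-null function on a cube is positive at $2^p$ or more points and negative at $2^p$ or more points. Moreover, some $p+1$ coordinates take all $2^{p+1}$ possible values on its support.*

**Proof.** Choose a smallest set $\alpha$ of coordinates with $\sum_vy(v)\prod_{i\in\alpha}v_i\ne0$. One exists because the monomials span all functions, and $|\alpha|\ge p+1$. Sum $y$ over the coordinates outside $\alpha$. The resulting function on $\{-1,1\}^\alpha$ is orthogonal to every multilinear monomial except $\prod_{i\in\alpha}v_i$, so it is a nonzero multiple of that monomial. Both assertions follow. □

## 3. The higher order TDRNNs

The terms $l-k+1$ and $l/p$ in Theorem 1 come from different arguments. We give them in turn, and then construct sequences that match both.

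### 3.1. Feedback longer than the order of the sequence

Put
$$q=\Big\lfloor\frac{p-1}2\Big\rfloor,\qquad N_p=\sum_{i=0}^q\binom{p+1}i.$$
The numbers $\tau_j=\binom{2j+1}j2^{-2j-1}$ are decreasing and of order $j^{-1/2}$, with $\tau_1=3/8$ and $\tau_2=5/16$. The ratio $N_p/2^p$ equals $1-\tau_q$ for odd $p$ and $1-2\tau_{q+1}$ for even $p$. It is therefore at least $3/8$ for $p\ge3$, and
$$N_p=(1-O(p^{-1/2}))2^p,\qquad N_p-1\ge2^{p-2}\quad(p\ge3).\tag{3}$$
Also $N_1=N_2=1$.

The next proof applies the half-degree argument behind Rao's bound [14] to many time shifts at once.

**Theorem 2.** *If a sequence of length $m$ and order at most $k\le l$ is not $(p,l)$-storable, then*
$$m-k\ge(l-k+2)N_p.\tag{4}$$
*Consequently, $C(p,l,k)\ge(l-k+2)(N_p-1)+2$.*

**Proof.** Take an obstruction $(x,y)$. By Lemma 2, there are $N_p$ monomials $f_a$ of degree at most $q$ that are linearly independent on $\{V_t^k:t\in A\}$. Write $f_a(t)$ for $f_a(V_t^k)$. The matrix
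$$G_{aa'}=\sum_{t\in A}|y_t|f_a(t)f_{a'}(t)$$
is positive definite.

We define two families of vectors with coordinates $u\in\{k+1,\ldots,m\}$. For $0\le j\le l-k$, let
$$\psi_{j,a}(u)=y_{u+j}f_a(u+j),\qquad\phi_{j,a}(u)=x_{u+j}f_a(u+j).$$
Here $\psi_{j,a}(u)=0$ if $u+j\notin A$, and $\phi_{j,a}(u)=0$ if $u+j>m$. We also let
$$\psi_{-1,a}(u)=|y_u|f_a(u),\qquad\phi_{-1,a}(u)=f_a(u),$$
with $y_u=0$ outside $A$.

For $0\le i\le j\le l-k$ and $\delta=j-i$, we have
$$\langle\psi_{j,a},\phi_{i,a'}\rangle=\sum_{t\in A}y_t\,f_a(t)\,x_{t-\delta}\,f_{a'}(t-\delta).$$
If $\delta=0$, this is $G_{aa'}$ by (2). If $\delta\ge1$, the factor multiplying $y_t$ is a polynomial in $V_t^l$, because $\delta+k\le l$. Its degree is at most $2q+1\le p$, so the sum vanishes by (1). Similarly,
$$\langle\psi_{j,a},\phi_{-1,a'}\rangle=\sum_{t\in A}y_tf_a(t)f_{a'}(t-j)=0\qquad(j\ge0),$$
while $\langle\psi_{-1,a},\phi_{-1,a'}\rangle=G_{aa'}$.

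The matrix of inner products is thus block triangular, with $l-k+2$ diagonal blocks equal to $G$. Hence the vectors $\psi_{j,a}$ are linearly independent in $\mathbb R^{m-k}$, which gives (4). Subtracting $l-k$ gives the bound on the recall length. □

### 3.2. Sequences of any order up to $l$

When $k=l$, Theorem 2 gains nothing from the delay. For this case we need a geometric inequality.

For a nonempty set $B\subseteq\{-1,1\}^d$, let $\operatorname{rank}B$ be the largest number of affinely independent points in $B$. This is also the dimension of the space of affine functions restricted to $B$. For $v\in B$, let $c(v)$ be the least number of affine hyperplanes that miss $v$ and cover $B\setminus\{v\}$. Put
$$w(c)=\begin{cases}1,&0\le c\le2,\\(c+1)2^{-c},&c\ge3,\end{cases}\qquad\qquad\beta=\frac{p+2}{2^{p+1}}.$$

**Theorem 3.** *Every nonempty $B\subseteq\{-1,1\}^d$ satisfies*
$$\operatorname{rank}B\le\sum_{v\in B}w(c(v)).\tag{5}$$
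*In particular, if $p\ge2$ and $B$ is the support of a $p$-null function, then $\operatorname{rank}B\le\beta|B|$. Equality holds for the parity function on $\{-1,1\}^{p+1}$.*

We prove this in Appendix A. For unrestricted real points, a minimal support of this kind has at least $p(\operatorname{rank}B-1)+2$ points, and that bound is sharp [8,9]. Theorem 3 shows that on the cube the dependence on $p$ is exponential. The value of $\beta$ was suggested by the analogous density bound for generating sets of binary vector spaces [16].

We now show that, in a short sequence, all the windows of an obstruction obey a common linear recurrence. The outputs must often depart from this recurrence, and the departures must be far apart. The idea of examining the first departure comes from shift-register synthesis [11].

**Lemma 3.** *Let $p\ge2$, and suppose that a sequence of order at most $l$ has an obstruction $(x,y)$. Let $1\le h\le l$, and let $M=m-h$ be the number of times that have an $h$-window. If $h+1>\beta M$, there is a set $E\subseteq A$ with $|E|\ge2^{p-1}$ such that*
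$$t\in E,\quad1\le\delta\le l-h+1\quad\Longrightarrow\quad t-\delta\notin E.\tag{6}$$

**Proof.** *Step 1: the subwindows have small rank.* Let
$$B=\{V_{t-j}^h:t\in A,\ 0\le j\le l-h\}.$$
For $v\in B$, let $\nu(v)\ge1$ be the number of times whose $h$-window is $v$. We claim that
$$w(c(v))\le\beta\,\nu(v).\tag{7}$$
If $c(v)\ge p+1$, this holds because $w$ is nonincreasing and $w(p+1)=\beta$.

Suppose that $c=c(v)\le p$. Some product $F$ of $c$ affine functions vanishes on $B\setminus\{v\}$ but not at $v$. Choose $j\in\{0,\ldots,l-h\}$ for which $A'=\{t\in A:V_{t-j}^h=v\}$ is nonempty. The weights $y_tF(V_{t-j}^h)$ have support $A'$ and are $(p-c)$-null. Since the $l$-windows are distinct, Lemma 2 gives $\nu(v)\ge|A'|\ge2^{p+1-c}$. Therefore
$$\beta\,\nu(v)\ge(p+2)2^{-c}\ge w(c),$$
where we use $p\ge2$ when $c\le2$. This proves (7). Theorem 3 now gives
$$\operatorname{rank}B\le\beta\sum_{v\in B}\nu(v)\le\beta M<h+1.$$

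*Step 2: a common recurrence.* By Step 1, the constant function and the $h$ coordinates belonging to the obstructed neuron are linearly dependent on $B$. So there are $\lambda_0,\ldots,\lambda_h$, not all zero, with
$$\lambda_0+\sum_{i=1}^h\lambda_ix_{t-j-i}=0\qquad(t\in A,\ 0\le j\le l-h).$$
Some $\lambda_i$ with $i\ge1$ is nonzero. Let $\rho$ be the least such index, and define
$$e_u=x_u+\lambda_\rho^{-1}\Big(\lambda_0+\sum_{i=\rho+1}^h\lambda_ix_{u+\rho-i}\Big).$$
For $1\le i\le\rho+l-h$, the number $e_{t-i}$ is an affine function of $V_t^l$. So is $g_t=x_t-e_t$. The dependence above says that
$$e_{t-i}=0\qquad(t\in A,\ \rho\le i\le\rho+l-h).\tag{8}$$

*Step 3: the first departures.* Suppose first that $e_{t-i}\ne0$ for some $t\in A$ and $1\le i<\rho$. Let $i_0$ be the largest such $i$, and put $E=\{t\in A:e_{t-i_0}\ne0\}$. The weights $y_te_{t-i_0}$ are $(p-1)$-null with support $E$. Hence $|E|\ge2^p$ by Lemma 2.

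Otherwise, put $i_0=0$ and $E=\{t\in A:e_t\ne0\}$. If $g$ vanishes on $A$, then $E=A$ and $|E|\ge2^{p+1}$. If it does not, the weights $y_tg_t$ are $(p-1)$-null, so they are negative at $2^{p-1}$ or more times. All these times lie in $E$, because $e_t=0$ implies $y_tg_t=y_tx_t\ge0$.

In every case $|E|\ge2^{p-1}$. Since $i_0<\rho$, equation (8) and the choice of $i_0$ give
$$e_{t-i_0-\delta}=0\qquad(t\in A,\ 1\le\delta\le l-h+1).$$
But $t-\delta\in E$ would require $e_{t-\delta-i_0}\ne0$. This proves (6). □

**Theorem 4.** *For $p\ge2$ and $1\le k\le l$,*
$$C(p,l,k)>\frac{2^{p+1}-4}{p+6}\,l.$$

**Proof.** Consider an unstorable sequence of order at most $l$. Put $\gamma=\beta/(1+\beta)$ and $R=2^{p-1}-1$. We first show that
$$m-l>R(l-\gamma m).\tag{9}$$
This is clear if $\gamma m\ge l$. Otherwise $h=\lceil\gamma m\rceil$ lies between $1$ and $l$ and satisfies $h\ge\beta(m-h)$. Lemma 3 gives $R+1$ times in $\{l+1,\ldots,m\}$ at mutual distances at least $l-h+2$. Since $l-h+2>l-\gamma m$, inequality (9) follows.

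We can rewrite (9) as $(1+R\gamma)m>2^{p-1}l$, where
$$1+R\gamma=\frac{1+2^{p-1}\beta}{1+\beta}=\frac{p+6}{4(1+\beta)}.$$
Hence $m>(2^{p+1}+p+2)l/(p+6)$. Subtracting $l$ gives the result. □

For example, take $p=10$ and $l=100$. Lemma 2 alone guarantees storage up to recall length $2047$. Theorem 4 raises this to $12\,775$ for every sequence obeying the match law, and Theorem 2 raises it to $56\,662$ for every simple sequence.

### 3.3. Short sequences that cannot be stored

Our examples are built from slowed-down versions of the classical summing registers [5]. Fix integers $p\ge1$, $b\ge1$ and $1\le s\le p+2$, with $sb\ge2$. Write a point of $Q=\{-1,1\}^{p+1}$ as $z=(u,\xi_1,\ldots,\xi_{s-1})$, where $u$ has $p+2-s$ entries. Let $\chi(z)=\pm\prod_iz_i$, with the sign chosen so that $\chi(-1,\ldots,-1)=1$. For $s\ge2$, define
$$\pi(u,\xi_1,\ldots,\xi_{s-1})=(u,\xi_2,\ldots,\xi_{s-1},\chi(z)).$$
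This is a permutation of $Q$, since $\xi_1$ can be recovered from $\pi(z)$. For $s=1$, let $\pi$ be the identity.

In each orbit of $\pi$, choose a point $z^{(0)}$ and put $z^{(j)}=\pi^j(z^{(0)})$ for $j\in\mathbb Z$. The part $u$ is constant on the orbit. Let $\kappa_b(t)$ encode $t\bmod b$ injectively in $\lceil\log_2b\rceil$ bipolar entries. Define
$$Y_t=(u,\kappa_b(t),x_t),\qquad x_t=\begin{cases}\chi(z^{(j)}),&t=jb,\\-1,&b\nmid t.\end{cases}\tag{10}$$
An orbit of size $d$ gives a cycle of period $db$, so the periods add up to $2^{p+1}b$. By construction,
$$z^{(j)}=(u,x_{(j-s+1)b},\ldots,x_{(j-1)b}).$$
This identity has two consequences.

**(a)** Each entry of the $(sb-1)$-window at time $jb$ is either a constant or a coordinate of $z^{(j)}$, in the same way for every orbit and every $j$. As we range over the orbits and over $0\le j<d$, the point $z^{(j)}$ runs through $Q$ once. Since $\chi$ is $p$-null, the weights $y_{jb}=\chi(z^{(j)})$ form an obstruction for order $p$ and $sb-1$ feedback steps.

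**(b)** Any nonempty block of at least $(s-1)b$ consecutive patterns determines its cycle and its position modulo the period. Indeed, it shows $u$, the time modulo $b$, and $s-1$ consecutive values $x_{jb}$.

**Lemma 4.** *For $p,b,s$ as above, there is a sequence of order at most $(s-1)b+1$ and length less than $7\cdot2^pb$ that is not $(p,sb-1)$-storable.*

**Proof.** From the cycle of an orbit of size $d$, take the run of patterns $Y_t$ with $1-sb\le t\le(d-1)b$. It has length $(d+s-1)b$, and it contains the times $0,b,\ldots,(d-1)b$ together with their $(sb-1)$-windows.

Concatenate these runs, with one separating pattern between consecutive runs. By adding neurons that are constant on the runs, we can make the separators different from each other and from every pattern in a run. The resulting sequence is unstorable by (a) and Lemma 1.

Within a run, the blocks of length $(s-1)b+1$ start at $db$ consecutive positions. By (b), all these blocks, over all runs, are distinct. A block containing a separator also occurs only once. So the order is at most $(s-1)b+1$.

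Let $Z$ be the number of orbits. The length of the sequence is
$$2^{p+1}b+Z(s-1)b+Z-1<(2^{p+1}+sZ)b.$$
On each orbit, the product of $s$ consecutive values $x_{jb}$ is constant. These values therefore have period dividing $s$, and $\pi^s$ is the identity. If $0<j<s$, a fixed point of $\pi^j$ is determined by $u$ and by $\gcd(j,s)\le s/2$ of these values. The orbit-counting lemma gives
$$sZ\le2^{p+1}+(s-1)2^{p+2-s/2}\le5\cdot2^p,$$
because $(s-1)2^{-s/2}\le3/4$ for every positive integer $s$. The bound on the length follows. □

**Theorem 5.** *For $p\ge1$ and $1\le k\le l$,*
$$C(p,l,k)<7\cdot2^p\max\Big\{l-k+2,\ \Big\lceil\frac{l+1}{p+2}\Big\rceil\Big\}.$$

**Proof.** Let $b$ be the maximum in the statement, and put $s=\lceil(l+1)/b\rceil$ and $\delta=sb-1-l$. Then $1\le s\le p+2$, $\delta\ge0$, and
$$k+\delta=sb-1-(l-k)\ge(s-1)b+1.$$
By Lemma 4, some sequence $P_1\cdots P_m$ of order at most $k+\delta$, with $m<7\cdot2^pb$, is not $(p,l+\delta)$-storable. Define a sequence on more neurons by
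$$P'_t=(P_t,\ldots,P_{t+\delta})\qquad(1\le t\le m-\delta).\tag{11}$$
Apart from repeated entries, its $h$-window at time $t$ is the $(h+\delta)$-window of the original sequence at time $t+\delta$. Its order is therefore at most $k$. Since $P'_t$ contains $P_{t+\delta}$, it is not $(p,l)$-storable. □

**Proof of Theorem 1(i).** Put $\Phi=l-k+1+l/p$. The maximum in Theorem 5 is at most $2\Phi$, which gives the upper bound.

For $p\ge3$, Theorem 2 and (3) give $C(p,l,k)\ge2^{p-2}(l-k+1)$. Theorem 4 gives $C(p,l,k)\ge2^{p-2}l/p$, because $2^{p+1}-4\ge2^p$ and $p+6\le4p$. The average of these two bounds is $2^p\Phi/8$.

For $p=2$, we have $\Phi\le3l/2$, and Theorem 4 gives $C(2,l,k)>l/2\ge2^2\Phi/12$. □

## 4. Worst-case capacity of the first-order TDRNN

By Theorem 1(i), the capacity of a second-order network is linear in $l$. A first-order network also gains from the delay, but more slowly. The next theorem implies Theorem 1(ii).

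**Theorem 6.** (i) *If a sequence of order at most $l$ is not $(1,l)$-storable, its recall length satisfies $(T-1)(T-2)>2l$.*

(ii) *For every $l\ge1$, some simple sequence of recall length $2\lfloor\sqrt l\rfloor+6$ is not $(1,l)$-storable.*

**Proof.** (i) Take an obstruction, and put $t_0=\min A$, $t_1=\max A$ and $D=t_1-t_0$. Then $1\le D\le T-1$. Let $\mathcal E$ be the space of real sequences $(z_t)_{t\in\mathbb Z}$ satisfying
$$\sum_{t\in A}y_tz_{t-i}=0\qquad(i\in\mathbb Z).\tag{12}$$
This space has dimension $D$ and is invariant under shifts. It contains the constants, because $\sum_ty_t=0$. By (1), the outputs $x$ satisfy (12) for $1\le i\le l$. Hence some $z\in\mathcal E$ agrees with $x$ at the $l+D$ times $t_0-l,\ldots,t_1-1$.

The pointwise products of two members of $\mathcal E$ span a space of dimension $K\le D(D+1)/2$, on which the shift acts invertibly. By the Cayley–Hamilton theorem, a member of this space that vanishes at $K$ consecutive times vanishes everywhere. The sequence $z^2-1$ belongs to the space and vanishes at $l+D$ consecutive times.

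Suppose that $D(D-1)\le2l$. Then $l+D\ge K$, so $|z_{t_1}|=1$. Equation (12) with $i=0$, together with (2), gives
$$|y_{t_1}|=\sum_{t\in A\setminus\{t_1\}}|y_t|.$$
Since $\sum_ty_t=0$, all the other nonzero weights have the sign opposite to $y_{t_1}$. The relation $\sum_ty_tV_t^l=0$ then expresses $V_{t_1}^l$ as a convex combination of other windows. This is impossible, because the windows are distinct vertices of a cube. Thus $D(D-1)>2l$, which proves (i).

(ii) Put $a=\lfloor\sqrt l\rfloor+2$, $b=a+1$ and $t_*=ab-a-b$. Then $t_*-1=(a-2)(a+1)\ge l$, so $t_*-l\ge1$. For $t_*-l\le t\le ab$, let $P_t=(\kappa_a(t),\kappa_b(t),x_t)$, where $x_{ab}=-1$ and
$$x_t=-1+2\cdot\mathbf 1[a\mid t]+2\cdot\mathbf 1[b\mid t]\qquad(t<ab).$$
As $a$ and $b$ are coprime, these patterns are bipolar and pairwise distinct.

Before time $ab$, each component is the sum of an $a$-periodic function and a $b$-periodic function. Therefore
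$$V^l_{ab}+V^l_{t_*}=V^l_{ab-a}+V^l_{ab-b}.$$
The output $x$ is $-1$ at the two times on the left and $+1$ at the two times on the right. No affine function has these signs. The recall length is $a+b+1=2\lfloor\sqrt l\rfloor+6$. □

For $l=1$, part (i) gives $T\ge4$, the exact value found in [10].

## 5. Two applications

### 5.1. The network order needed on $n$ neurons

Theorem 3 of [10], applied with $k$ feedback steps, shows that order $nk$ suffices for all sequences of order at most $k$ on $n$ neurons. Additional delay lowers this requirement. For simple sequences, each doubling of the delay is worth one unit of network order, up to a bounded total error.

**Theorem 7.** *Let $p\ge1$ and $1\le k\le l$.*

(i) *If $p\ge nk-\lceil\log_2(l-k+2)\rceil+3$, every sequence of order at most $k$ on $n$ neurons is $(p,l)$-storable.*

(ii) *If $p\le n-\lceil\log_2(l+1)\rceil-2$, some simple sequence on $n$ neurons is not $(p,l)$-storable.*

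**Proof.** (i) The $k$-windows are distinct, so $m-k\le2^{nk}$. We have $N_p\ge2^{p-2}$ for every $p\ge1$, so the hypothesis gives $(l-k+2)N_p>2^{nk}$. An unstorable sequence would contradict (4).

(ii) Use the runs of Lemma 4 with $s=1$ and $b=l+1$. Each pair $(u,\kappa_b(t))$ occurs exactly once, so their concatenation is simple even without separators. It is unstorable by (a), and it uses $p+2+\lceil\log_2(l+1)\rceil\le n$ neurons. Keep any remaining neurons constant. □

The sequence in (ii) has length $2^{p+1}(l+1)$. With Theorem 2 and (3), it gives sharper constants for simple sequences:
$$(1-O(p^{-1/2}))\,2^p(l+1)\le C(p,l,1)\le2^{p+1}(l+1).\tag{13}$$

### 5.2. Families of cycles

Consider a finite family of cycles on the same neurons. Times in each cycle are taken modulo its period, and the *total period* $M$ is the sum of the periods. We assume that the $M$ windows of length $l$ are pairwise distinct, which is the match law in this setting. The family is $(p,l)$-storable if a single $p$th order TDRNN produces every pattern from its $l$-window.

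Let $C^\circ(p,l)$ be the least total period of such a family, on any number of neurons, that is not storable. Here our bounds determine the leading constant.

**Theorem 8.** *For $p\ge2$ and $l\ge1$,*
$$2^{p+1}\,\frac{l+1}{p+6}\le C^\circ(p,l)\le2^{p+1}\Big\lceil\frac{l+1}{p+2}\Big\rceil.$$
*In particular, $C^\circ(p,l)=(1+o(1))2^{p+1}l/p$ as $p\to\infty$ and $l/p\to\infty$. If $p+2$ divides $l+1$, a family on a single neuron gives the upper bound.*

**Proof.** The proofs of Lemmas 1 and 3 apply without change to families of cycles. The shifts $t\mapsto t-j$ are still injective, and exactly $M$ times now have an $h$-window.

For an unstorable family, Lemma 2 gives $M\ge2^{p+1}$, so $h=\lfloor\beta M\rfloor\ge1$. If $h\ge l+1$, then $M\ge(l+1)/\beta$, which exceeds the stated lower bound. Otherwise Lemma 3 applies. By (6), the times $t-\delta$ with $t\in E$ and $0\le\delta\le l-h+1$ are all distinct. Hence
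$$M\ge2^{p-1}(l-h+2)\ge2^{p-1}(l+2)-\frac{p+2}4M,$$
and the lower bound follows.

For the upper bound, take the cycles (10) with $s=p+2$ and $b=\lceil(l+1)/(p+2)\rceil$. Their total period is $2^{p+1}b$. Their $(sb-1)$-windows are distinct by (b), and the family is not $(p,sb-1)$-storable by (a). The recoding (11), with $\delta=sb-1-l$, gives the same two properties for $l$ feedback steps and preserves the periods.

If $sb=l+1$, no recoding is needed, and $u$ is empty. We may also delete the neurons $\kappa_b$, because the $l$-window of $x$ determines $t\bmod b$. Indeed, a value $+1$ in the window locates a multiple of $b$. If there is no $+1$, the window cannot contain $s$ multiples of $b$, since $\chi(-1,\ldots,-1)=1$. It then contains only $s-1$ of them, which means that $b\mid t$. So the windows of the single neuron $x$ are distinct, and (a) still gives an obstruction. □

## 6. Conclusion

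We have turned the match law into a quantitative guarantee. For sequences of order at most $k\le l$, with the number of neurons unrestricted, the worst-case capacity of a TDRNN is $\Theta(\sqrt l)$ at first order and $\Theta(2^p(l-k+1+l/p))$ at every order $p\ge2$. For simple sequences on $n$ neurons, the necessary network order is determined within an additive constant. For families of cycles, the capacity is determined asymptotically when $p$ and $l/p$ are large.

Two questions remain open. The first is the leading constant for a single sequence, where (13) leaves a factor of two for large $p$. The second is the capacity when the number of neurons is too small for our examples. Our lower bounds still hold in that case, but they need not be tight.

## Appendix A. Proof of Theorem 3

We use the following result of Brace and Daykin [2].

**Brace–Daykin theorem.** *Let $r\ge2$, and let $\mathcal F$ be a family of subsets of an $L$-element set. Suppose that any $r$ members of $\mathcal F$, not necessarily distinct, have a common element, but that no element belongs to all members. Then $|\mathcal F|\le(r+2)2^{L-r-1}$.*

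For $r=2$, this is the elementary bound $2^{L-1}$ for an intersecting family.

Build a binary tree whose root is $B$. Split each node containing at least two points according to a coordinate that is not constant on it. The leaves are then the points of $B$.

Fix $v\in B$, let $L=L(v)$ be its depth, and let $B_1,\ldots,B_L$ be the siblings of the non-root nodes on the path to $v$. These sets partition $B\setminus\{v\}$. Each of them lies in a coordinate hyperplane that misses $v$. Define
$$\mathcal F_v=\Big\{\Lambda\subseteq\{1,\ldots,L\}:\ v\notin\operatorname{aff}\bigcup_{i\notin\Lambda}B_i\Big\},$$
where the affine hull of the empty set is empty.

At each internal node, choose independently and uniformly which child comes first. This orders the points of $B$. Each $B_i$ comes entirely before or entirely after $v$, and the set of indices $i$ for which it comes after $v$ is uniformly distributed. Thus $v$ lies outside the affine hull of its predecessors with probability $|\mathcal F_v|2^{-L}$. In every ordering, exactly $\operatorname{rank}B$ points lie outside the affine hull of their predecessors. Taking expectations gives
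$$\operatorname{rank}B=\sum_{v\in B}|\mathcal F_v|\,2^{-L(v)}.\tag{A.1}$$

We show that the term for $v$ is at most $w(c(v))$. This is immediate if $c(v)\le2$, so let $c=c(v)\ge3$.

For each $i$, the set $\{1,\ldots,L\}\setminus\{i\}$ belongs to $\mathcal F_v$, because $B_i$ lies in a hyperplane missing $v$. Hence no index belongs to all members of $\mathcal F_v$.

Suppose that $\Lambda_1,\ldots,\Lambda_{c-1}\in\mathcal F_v$ had no common element. Then the $c-1$ affine hulls
$$\operatorname{aff}\bigcup_{i\notin\Lambda_j}B_i\qquad(1\le j\le c-1)$$
would cover $B\setminus\{v\}$. Each misses $v$, so each is contained in a hyperplane that misses $v$. This contradicts the definition of $c(v)$.

The Brace–Daykin theorem therefore applies with $r=c-1$, and it gives
$$|\mathcal F_v|\,2^{-L}\le(c+1)2^{-c}=w(c).$$
Together with (A.1), this proves (5).

Now let $p\ge2$, and let $B$ be the support of a $p$-null function $y$. If $c(v)\le p$ for some $v$, a product $F$ of at most $p$ affine functions vanishes on $B\setminus\{v\}$ but not at $v$. Then $\sum_{v'}y(v')F(v')=y(v)F(v)\ne0$, a contradiction. So $c(v)\ge p+1$ for all $v$, and (5) gives $\operatorname{rank}B\le\beta|B|$.

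Finally, parity on $\{-1,1\}^{p+1}$ is $p$-null, and its support has $2^{p+1}$ points and rank $p+2$. This gives equality. □
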